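# Quantity Discounts and the Core of Transshipment Games: A Characterization of Stable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-period inventory centralization games in which retailers pay for transshipments and receive a quantity discount on their total order. Suppose that transshipment costs between sites are positive, satisfy the triangle inequality, and make local use of stock strictly preferable. We prove that the core is non-empty for every population of retailers, all non-negative integrable demands, and every ordering cost with non-increasing average price, if and only if the network is *hierarchical*. This is a condition on triples of sites. For symmetric costs $s_{ij}$ and common penalty and holding costs $p$ and $h$, it says that $\min\{s_{ij},p+h\}$ is an ultrametric. On hierarchical networks, a core allocation is obtained from the dual of a stochastic linear program. On every other such network with rational data, deciding whether the core is empty is NP-hard. We also show that, with a discount on the total order, every system with two warehouses has a non-empty core.

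Key Words: Inventory Centralization, Quantity Discount, Cooperative Game, Ultrametric.

## 1 Introduction

Consider a group of retailers who sell one product at several sites and must order before demand is known. They have two reasons to cooperate. Surplus at one site can be shipped to cover a shortage at another, and a large joint order earns a lower unit price. For the alliance to last, its cost must be divided so that no subgroup would rather operate alone. Such divisions form the core of the associated cooperative game.

Chen and Zhang [3] prove that the core is non-empty in two settings. In the first, transportation costs are arbitrary and ordering costs are linear. In the second, the ordering cost is concave, but retailers have identical cost parameters and transshipment is free. They also consider a separate concave cost at each warehouse. That model contains the facility location game, so its core can be empty even under deterministic demand.

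There is a more direct way to combine the two settings: keep the transportation costs, and let the supplier discount the coalition's *total* order. Under deterministic demand, the core of this game is always non-empty (Remark 2). We ask for which transshipment networks it remains non-empty under random demand.

The answer depends on the geometry of the costs. For retailers with common penalty and holding costs, a tariff that rises through nested zones, such as city, region and country, is always safe. Three sites along a road, with costs proportional to distance, need not be.

### 1.1 Closely related research

With linear ordering costs, non-emptiness of the core was established for newsvendor games by Hartman et al. [6] and Müller et al. [10]. Slikker et al. [14] and Özen et al. [13] added transshipments and warehouses, and Chen and Zhang [3] gave a constructive proof by duality. Related work treats identical newsvendors with transshipment costs [7] and population monotonicity [2].

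The work closest to ours is the concave-cost theorem of [3] and its extension by Chen [1] to general quantity discounts and price-dependent demand. In both, the discounted order is held at a single stocking point. We know of no earlier existence theorem for a discounted order that must be divided among several locations before demand is observed, and of no converse. The empty cores noted in [3] come from the deterministic games of Goemans and Skutella [4].

Nested costs were used by Govindarajan et al. [5] to write the second-stage cost of a multilocation newsvendor in closed form. Our Lemma 3 is an asymmetric version of that representation. Our condition on triples is a strengthened form of the one that defines generalized ultrametric matrices [9, 12].

### 1.2 Our results and approach

Demands are non-negative, integrable and arbitrarily correlated, and a site may host several retailers. Transshipment networks are assumed to satisfy the conditions in the abstract, stated precisely in (5). Our results are as follows.

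- With a discount on the total order, all games on a transshipment network have non-empty cores if and only if the network is hierarchical. In that case a dual solution gives a core allocation (Theorems 3 and 5).
- On each fixed non-hierarchical transshipment network with rational data, deciding whether the core is empty is NP-hard. Ten scenarios and a concave ordering cost with two linear pieces suffice (Theorem 5).
- With a discount on the total order and at most two warehouses, the core is non-empty for any number of sites and any non-negative transportation costs (Theorem 2). This fails for three warehouses (Example 1).
- With a separate discount at each site, as in [3], all games on a transshipment network have non-empty cores if and only if no transshipment between distinct sites is profitable (Theorem 6).

The existence proofs compare the game with a linear game at a break-even price, following Chen's approach for one warehouse [1]. The comparison works if additional demand never lowers the marginal value of total stock. We derive this from an exchange inequality of the kind used in discrete convex analysis [11]. The difficulty is that the same exchange must work in every scenario, and the hierarchy provides such an exchange.

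Without a hierarchy, additional demand can draw stock to a site from which it serves several neighbors, and the total order can fall. A subgroup may then profit more from the discount than the whole alliance does. We show that this empties the core of some game on *every* non-hierarchical transshipment network.

Section 2 describes the model. Section 3 proves the existence results. Section 4 analyzes non-hierarchical networks, and Section 5 proves the hardness result and the characterizations. Section 6 concludes.

## 2 Preliminaries

### 2.1 Cooperative Games

A cost game $(N,C)$ assigns a cost $C(S)$ to each coalition $S\subseteq N$, with $C(\emptyset)=0$. For $l\in\mathbb R^N$, write $l(S)=\sum_{r\in S}l_r$. The *core* consists of the vectors $l$ with $l(N)=C(N)$ and $l(S)\le C(S)$ for all $S$.

If three coalitions together contain every player exactly twice and their costs sum to less than $2C(N)$, then the core is empty.

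### 2.2 The Inventory Model

A *network* has a finite set $W$ of warehouses and a finite set $V$ of sites. Site $j$ has unit penalty cost $p_j>0$ and unit holding cost $h_j\ge0$. Shipping from warehouse $i$ to site $j$ costs $s_{ij}\ge0$ per unit. Given stock $y\in\mathbb R^W_+$ and realized demand $d\in\mathbb R^V_+$, the second-stage cost is

$$
\begin{aligned}
f(y,d)=\min\ &\sum_{i,j}s_{ij}x_{ij}+\sum_j(p_jU_j+h_jI_j)\\
\text{s.t. }&\sum_jx_{ij}=y_i,\qquad \sum_ix_{ij}+U_j-I_j=d_j,\qquad x,U,I\ge0 .
\end{aligned}\tag{1}
$$

Each retailer $r\in N$ is located at one site and operates a non-empty set of warehouses. Its demand is a non-negative integrable random vector $d^r$ supported on its site. Let $d^S=\sum_{r\in S}d^r$.

A coalition $S$ can use only the warehouses and sites of its members. Its second-stage cost $f_S$ therefore satisfies $f_S\ge f$. We discard warehouses and sites that belong to no retailer, so that $f_N=f$.

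A *discount schedule* is a function $c:[0,\infty)\to[0,\infty)$ such that $c(0)=0$ and $c(Y)/Y$ is non-increasing for $Y>0$. Concave costs and all-units discounts are examples. Writing $|y|=\sum_i y_i$, we define the game by

$$
C(S)=\inf_{y\ge0}\ \big\{c(|y|)+\mathrm E[f_S(y,d^S)]\big\}.\tag{2}
$$

For a random demand $d$ and a unit price $t\ge0$, let

$$
F_d(Y)=\min_{y\ge0,\ |y|=Y}\mathrm E[f(y,d)],\qquad L_t(d)=\inf_{Y\ge0}\{tY+F_d(Y)\}.
$$

The function $F_d$ is non-negative, convex and Lipschitz. Moreover,

$$
C(S)\ge\inf_{Y\ge0}\{c(Y)+F_{d^S}(Y)\},\quad\text{with equality for }S=N.\tag{3}
$$

We use the strong duality result of [3, Corollary 1], which in our notation reads

$$
L_t(d)=\max\Big\{\mathrm E[\pi\cdot d]:\ -h\le\pi(\omega)\le p,\quad \mathrm E\big[\max_j(\pi_j-s_{ij})\big]\le t\ \text{ for all } i\in W\Big\}.\tag{4}
$$

The maximum is attained because the feasible set is weak-* compact. This set does not depend on $d$.

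### 2.3 Transshipment Networks

In a *transshipment network*, $W=V$ and each retailer operates the warehouse at its own site. We require

$$
s_{ii}=0,\qquad s_{ik}\le s_{ij}+s_{jk},\qquad s_{ij}>\max\{0,\ p_j-p_i,\ h_i-h_j\}\quad(i\ne j).\tag{5}
$$

The last condition makes it strictly unprofitable to move a unit merely to relocate a shortage or a surplus. A *subnetwork* is the restriction to a subset of the sites.

Define the *margins*

$$
w_{ij}=(p_j+h_i-s_{ij})^+ .
$$

Thus $w_{ij}$ is the saving available from matching a surplus unit at $i$ with a shortage at $j$. By (5), $w_{ij}<\min\{w_{ii},w_{jj}\}$ for $i\ne j$.

**Definition 1.** *Let $i,j,k$ be distinct sites. Site $i$ is* remote *from $j$ and $k$ if*

$$
w_{ij}=w_{ik},\qquad w_{ji}=w_{ki},\qquad \min\{w_{jk},w_{kj}\}\ge\max\{w_{ij},w_{ji}\}.
$$

*A transshipment network is* hierarchical *if, among any three distinct sites, one is remote from the other two.*

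**Remark 1.** Suppose $s$ is symmetric and $p,h$ are common to all sites. Put $\bar s_{ij}=\min\{s_{ij},p+h\}$. Definition 1 then says that the two longest sides of every $\bar s$-triangle are equal. This is the ultrametric inequality $\bar s_{ik}\le\max\{\bar s_{ij},\bar s_{jk}\}$.

Define the *price polytope* and its support function by

$$
P=\{\pi\in\mathbb R^V:\ -h\le\pi\le p,\ \ \pi_j-\pi_i\le s_{ij}\text{ for all }i,j\},\qquad \sigma(z)=\max_{\pi\in P}\pi\cdot z .
$$

Let $z^+$ and $z^-$ denote the positive and negative parts of $z$. The following standard description is proved in the Appendix.

**Lemma 1.** *In a transshipment network, $f(y,d)=\sigma(d-y)$. Moreover, $\sigma(z)=p\cdot z^++h\cdot z^--R(z)$, where*

$$
R(z)=\max\Big\{\sum_{i\ne j}w_{ij}x_{ij}:\ x\ge0,\ \ \sum_jx_{ij}\le z_i^-,\ \ \sum_ix_{ij}\le z_j^+\Big\}.
$$

## 3 Networks with Non-Empty Cores

### 3.1 A General Result

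In this subsection the network is arbitrary, and (5) is not assumed.

**Definition 2.** *A network is* monotone *if $F_{d'}-F_d$ is non-increasing for all integrable random demands $0\le d\le d'$.*

**Theorem 1.** *For any game on a monotone network, there is a price $\hat t\ge0$ with $L_{\hat t}(d^N)=C(N)$. If $\pi$ is optimal in (4) for $\hat t$ and $d^N$, then $l_r=\mathrm E[\pi\cdot d^r]$ is a core allocation.*

*Proof.* Write $F_S=F_{d^S}$. The map $t\mapsto L_t(d^N)$ is finite and is an infimum of non-decreasing affine functions, so it is continuous on $[0,\infty)$. For $t\ge\max_jp_j$,

$$
L_0(d^N)\le C(N)\le F_N(0)=L_t(d^N).
$$

Hence $\hat t$ exists. By (4), $l(N)=C(N)$ and $l(S)\le L_{\hat t}(d^S)$. In view of (3), it remains to show that

$$
c(Y)+F_S(Y)\ge L_{\hat t}(d^S)\quad\text{for all }Y\ge0 .
$$

This is immediate if $c(Y)\ge\hat tY$. Otherwise $\hat t>0$, so $\hat tY'+F_N(Y')$ has a minimizer $Y^*$. If $Y^*\ge Y$, then $c(Y^*)<\hat tY^*$, which gives the contradiction $C(N)<L_{\hat t}(d^N)$. Thus $Y^*<Y$, and monotonicity yields

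$$
\begin{aligned}
c(Y)+F_S(Y)&\ge c(Y)+F_N(Y)-F_N(Y^*)+F_S(Y^*)\\
&\ge C(N)-F_N(Y^*)+F_S(Y^*)\\
&=\hat tY^*+F_S(Y^*)\ \ge\ L_{\hat t}(d^S).\qquad\square
\end{aligned}
$$

Suppose the data are rational, the scenarios are listed explicitly, and $c$ is given as a minimum of finitely many affine functions. Then this allocation can be computed in polynomial time. One linear program per affine piece gives $C(N)$. One more minimizes $t\ge0$ subject to the constraints of (4) and $\mathrm E[\pi\cdot d^N]\ge C(N)$.

The next lemma gives a deterministic test for monotonicity. We write $e_i$ for the $i$th unit vector.

**Lemma 2.** *Suppose that, for all $y,y'\ge0$ with $|y|>|y'|$, there are a warehouse $i$ and a number $\varepsilon_0\in(0,y_i]$ such that*

$$
f(y-\varepsilon e_i,d)+f(y'+\varepsilon e_i,d')\le f(y,d)+f(y',d')\tag{6}
$$

*for all $0<\varepsilon\le\varepsilon_0$ and all vectors $0\le d\le d'$. Then the network is monotone.*

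*Proof.* Take random demands $d\le d'$ and numbers $Y>Y'\ge0$. Let $y$ attain $F_d(Y)$ and let $y'$ attain $F_{d'}(Y')$. Since $i$ and $\varepsilon_0$ do not depend on the scenario, we may take expectations in (6). This gives

$$
F_{d'}(Y'+\varepsilon)-F_{d'}(Y')\le F_d(Y)-F_d(Y-\varepsilon).
$$

Divide by $\varepsilon$, let $\varepsilon\downarrow0$, and then let $Y\downarrow Y'$. By convexity, the right derivative of $F_{d'}$ at $Y'$ is at most that of $F_d$. Integrating proves the lemma. $\square$

### 3.2 Two Warehouses

**Theorem 2.** *Every network with at most two warehouses is monotone. Hence every game (2) on such a network has a non-empty core.*

*Proof.* Problem (1) is an uncapacitated minimum cost flow problem. It has an extra node $o$, with arcs $o\to j$ for lost sales and $j\to o$ for leftover stock. Given $|y|>|y'|$, choose $i$ with $y_i>y_i'$ and set

$$
\varepsilon_0=\min\{y_i-y_i',\ |y|-|y'|\}.
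$$

Let $\phi$ and $\phi'$ be optimal flows for $(y,d)$ and $(y',d')$, where $d\le d'$. Decompose $\phi-\phi'$ into cycles and source-to-sink paths that agree with its sign on every arc. Its net outflow at site $j$ is $d_j'-d_j\ge0$. A path from $i$ can therefore end only at $o$ or at the other warehouse $k$, if there is one. The latter absorbs at most $(y_k'-y_k)^+$, so the paths from $i$ to $o$ carry at least $\varepsilon_0$.

Let $\psi$ be a portion of these paths of value $\varepsilon\le\varepsilon_0$. On every arc, $\phi-\psi$ and $\phi'+\psi$ lie between $\phi$ and $\phi'$. They are thus feasible for $(y-\varepsilon e_i,d)$ and $(y'+\varepsilon e_i,d')$, and their combined cost is unchanged. This proves (6). $\square$

**Remark 2.** For deterministic $d$, the function $F_d$ of any network equals that of a single warehouse with transportation costs $\min_is_{ij}$. The proofs of Theorems 1 and 2 therefore give a non-empty core on every network when demand is deterministic.

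### 3.3 Hierarchical Networks

For a set $T$ of sites, write $z_T=\sum_{i\in T}z_i$ and $z_T^\pm=(z_T)^\pm$. In a rooted tree whose leaves are the sites, we identify each node with the set of leaves below it. The next lemma is proved in the Appendix.

**Lemma 3.** *Every hierarchical network has a rooted binary tree with leaf set $V$ and the following properties.*

*(a) For each ordered pair $(A,B)$ of siblings, $w_{ij}$ takes a single value $w_{AB}$ on $A\times B$.*

*(b) If $A,B$ are siblings and their parent $T$ has a sibling $T'$, then $\min\{w_{AB},w_{BA}\}\ge\max\{w_{TT'},w_{T'T}\}$.*

*(c) $R(z)=\sum_{(A,B)}w_{AB}\min\{z_A^-,z_B^+\}$, where the sum is over ordered pairs of siblings.*

**Theorem 3.** *Every hierarchical network is monotone, and every game (2) on it has a non-empty core.*

*Proof.* We verify (6). Let $|y|>|y'|$. Starting at the root, repeatedly move to a child $T$ with $y_T>y_T'$. The walk ends at a leaf $i$. Denote the visited nodes by $\{i\}=T_0\subset T_1\subset\dots\subset T_k=V$, and put

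$$
\varepsilon_0=\min_\nu\,(y_{T_\nu}-y'_{T_\nu})\in(0,y_i].
$$

For $1\le\nu\le k$, let $a_\nu$ be the margin from $T_{\nu-1}$ to its sibling and $b_\nu$ the margin in the reverse direction. Set $a_{k+1}=b_{k+1}=0$.

Suppose no $z_{T_\nu}$ is zero. Let $\chi_\nu=1$ if $z_{T_\nu}>0$, and $\chi_\nu=0$ otherwise. Lemmas 1 and 3(c) give

$$
\frac{\partial\sigma}{\partial z_i}(z)=-h_i+w_{ii}\chi_0+\sum_{\nu=1}^k\big[a_\nu(1-\chi_{\nu-1})\chi_\nu-b_\nu\chi_{\nu-1}(1-\chi_\nu)\big].\tag{7}
$$

Raising $\chi_0$ from 0 to 1 changes (7) by $w_{ii}-a_1\chi_1-b_1(1-\chi_1)\ge0$. For $\nu\ge1$, raising $\chi_\nu$ changes it by

$$
a_\nu(1-\chi_{\nu-1})+b_\nu\chi_{\nu-1}-a_{\nu+1}\chi_{\nu+1}-b_{\nu+1}(1-\chi_{\nu+1}),
$$

which is non-negative by Lemma 3(b). Hence (7) is a non-decreasing function of $(z_{T_0},\dots,z_{T_k})$.

Now let $d\le d'$ and $0<\varepsilon\le\varepsilon_0$. The vectors $z=d-y$ and $z'=d'-y'$ satisfy $z_{T_\nu}+\varepsilon\le z'_{T_\nu}$ for every $\nu$. For almost every $\xi\in[0,\varepsilon]$, the derivative (7) at $z+\xi e_i$ is therefore at most its value at $z'-(\varepsilon-\xi)e_i$. Integrating gives

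$$
\sigma(z+\varepsilon e_i)-\sigma(z)\le\sigma(z')-\sigma(z'-\varepsilon e_i),
$$

which is (6). Subnetworks of a hierarchical network are hierarchical, so Theorem 1 applies whichever sites are occupied. $\square$

## 4 Networks That Are Not Hierarchical

### 4.1 An Empty Core

**Example 1.** Three sites lie on a line with site 1 in the middle. Costs are symmetric, with

$$
s_{12}=s_{13}=3,\quad s_{23}=6,\quad p=6,\quad h=0,\quad c(Y)=\min\{2Y,\ 3+Y\}.
$$

There is one retailer at site 1 and there are two at each of sites 2 and 3. Three scenarios are equally likely. In scenario $i$, each retailer at site $i$ has demand 1 and all other demands are 0.

At unit price 2, the scenario prices $(0,0,0)$, $(3,6,0)$, $(3,0,6)$ are feasible in (4) and have value 8. At unit price 1, the prices $3e_1,3e_2,3e_3$ are feasible and have value 5. Thus $C(N)\ge\min\{8,3+5\}=8$, and the order $(1,1,1)$ attains this bound.

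The central retailer and one retailer from each end can stock one unit at site 1, at expected cost $2+(3+3)/3=4$. The same holds with the other two outer retailers. The four outer retailers can stock two units at each end, at cost $c(4)=7$. These three coalitions contain everyone twice, and $4+4+7<16$. The core is empty.

Monotonicity fails visibly here. At any unit price strictly between 1 and 2, the four outer retailers buy four units, while all five retailers together buy only three.

### 4.2 Edges of the Price Polytope

To extend Example 1 to every non-hierarchical network, we look at the edges of $P$. For a network on sites $1,\dots,m$ with $m\in\{2,3\}$, put

$$
v_1=e_1,\qquad v_k=e_1+e_k\quad(2\le k\le m).
$$

The case $m=2$ will be used for site-by-site discounts.

**Lemma 4.** *Consider a transshipment network that either has three sites and is not hierarchical, or has two sites and a positive margin between them. After relabeling the sites, $P$ has edges parallel to each of $v_1,\dots,v_m$.*

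*Proof.* Put $\alpha_i=\pi_i+h_i$ and $\beta_i=p_i-\pi_i$, so that $\alpha_i+\beta_i=w_{ii}$. Then $P$ is described by $\alpha,\beta\ge0$ and the constraints

$$
\alpha_i+\beta_j\ge w_{ij}\qquad(i\ne j).
$$

Fix $i$. The face on which $\alpha_j=0$ for all $j\ne i$ contains every sufficiently small $\alpha_i\ge0$, because $w_{ji}<w_{ii}$. So every $e_i$ is an edge direction.

Let $m=3$, with sites $i,j,k$, and suppose $w_{ij}>w_{kj}$. For small $\varepsilon\ge0$, set

$$
\alpha_i=\varepsilon,\qquad\beta_j=w_{ij}-\varepsilon,\qquad\alpha_k=0 .
$$

All coordinates of $\alpha$ and $\beta$ are non-negative, and constraint $(i,j)$ is tight. The other constraints hold as well:

- $(j,i)$ holds because $\alpha_j+\beta_i=w_{ii}+w_{jj}-w_{ij}>w_{ji}$;
- $(i,k)$ and $(j,k)$ hold because $\beta_k=w_{kk}$;
- $(k,i)$ and $(k,j)$ hold because $w_{ii}>w_{ki}$ and $w_{ij}>w_{kj}$.

Hence the face $\{\alpha_k=0,\ \alpha_i+\beta_j=w_{ij}\}$ is an edge parallel to $e_i+e_j$. Exchanging $\alpha$ with $\beta$ and transposing $w$ gives the same conclusion when $w_{ij}>w_{ik}$. Omitting $k$ gives it when $m=2$ and $w_{ij}>0$, which settles that case.

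For $m=3$, suppose that neither $e_i+e_j$ nor $e_i+e_k$ is an edge direction. Then

$$
w_{ij}\le w_{kj},w_{ik};\qquad w_{ji}\le w_{ki},w_{jk};\qquad w_{ik}\le w_{jk},w_{ij};\qquad w_{ki}\le w_{ji},w_{kj}.
$$

These inequalities say that $i$ is remote from $j$ and $k$. In a non-hierarchical triple, at least two of the three pairs must therefore give edge directions. Label their common site 1. $\square$

### 4.3 A Family of Dual Solutions

Fix a network as in Lemma 4. Let $E_k$ be an edge parallel to $v_k$, with midpoint $\bar\pi_k$. Choose $\kappa>0$ so that $\bar\pi_k\pm\kappa v_k\in E_k$ for all $k$. Define

$$
g=-v_1+\sum_{k=2}^mv_k .
$$

Thus $g$ is the all-ones vector $\mathbf 1$ when $m=3$, and $g=e_2$ when $m=2$. Because $v_1$ has a negative coefficient, one dual price will fall when purchase prices rise in direction $g$.

Let $t=\frac12\min_ip_i$. By (5), $t\mathbf 1$ is an interior point of $P$. For small $q>0$, the point

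$$
\frac{t\mathbf 1-2q\sum_k\bar\pi_k}{1-2mq}
$$

lies in $P$, so it is a convex combination, with positive weights, of at most $m+1$ vertices.

We create at most $3m+1$ scenarios, each attached to a face of $P$. Edge $E_k$ receives two scenarios $\omega_k$ and $\omega_k'$, each of probability $q$. Each of the chosen vertices receives one scenario, whose probability is $1-2mq$ times its weight.

For $0\le\theta\le2q\kappa$, define random prices $\pi^\theta$ as follows. In a vertex scenario, $\pi^\theta$ is that vertex. In $\omega_k$ and $\omega_k'$,

$$
\pi^\theta=\bar\pi_1-\frac{\theta}{2q}v_1\quad(k=1),\qquad\pi^\theta=\bar\pi_k+\frac{\theta}{2q}v_k\quad(k\ge2).
$$

Then $\pi^\theta(\omega)$ lies on the face attached to $\omega$, and $\mathrm E[\pi^\theta]=t\mathbf 1+\theta g$. For a random demand $d$, define

$$
H^\theta(d)=\min_{y\ge0}\big\{(t\mathbf 1+\theta g)\cdot y+\mathrm E[\sigma(d-y)]\big\},\qquad\Lambda^\theta(d)=\mathrm E[\pi^\theta\cdot d],
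$$

and define the *imbalances* $\Delta_k(d)=v_k\cdot\big(d(\omega_k)-d(\omega_k')\big)$.

**Lemma 5.** *(a) For every $d$, we have $H^\theta(d)\ge\Lambda^\theta(d)$ and*

$$
H^0(d)\ge\Lambda^0(d)+q\kappa\sum_k|\Delta_k(d)|.
$$

*(b) There is a demand $D\ge0$, with $D(\omega_k)=D(\omega_k')$ for all $k$, that has the following property. Let $d=\lambda D+\delta$, where $\lambda\in\{1,2\}$, $0\le\delta\le\mathbf 1$, and all imbalances of $\delta$ vanish. Then $H^\theta(d)=\Lambda^\theta(d)$, and this value is attained by a strictly positive order that does not depend on $\theta$.*

*Proof.* (a) Let $\pi$ be any random point of $P$ with mean $t\mathbf 1+\theta g$. Every order $y$ costs at least

$$
\mathrm E[\pi]\cdot y+\mathrm E[\pi\cdot(d-y)]=\mathrm E[\pi\cdot d].
$$

Taking $\pi=\pi^\theta$ gives the first bound. For the second, modify $\pi^0$ by adding $\kappa v_k$ in one of $\omega_k,\omega_k'$ and subtracting it in the other. The mean is unchanged, and the better choice of signs increases the value by $q\kappa|\Delta_k(d)|$.

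(b) For each scenario, choose $z(\omega)$ in the relative interior of the normal cone of its face, with $z(\omega_k)=z(\omega_k')$. This cone spans $v_k^\perp$ for the edge $E_k$ and spans $\mathbb R^m$ for a vertex. Scale $z$ so that each cone contains all points of its span within maximum-norm distance 2 of $z(\omega)$. Choose $M\ge2$ so that $D=M\mathbf 1+z\ge0$.

Given $\delta$, let $\eta$ solve $v_k\cdot\eta=v_k\cdot\delta(\omega_k)$ for $1\le k\le m$. Its coordinates lie in $[-1,2]$, so $\|\delta(\omega)-\eta\|_\infty\le2$. Since the imbalances vanish, $\delta-\eta$ is orthogonal to $v_k$ in both $\omega_k$ and $\omega_k'$.

Put $y=\lambda M\mathbf 1+\eta>0$. In every scenario, $d-y=\lambda z+(\delta-\eta)$ lies in the corresponding normal cone. Hence $\sigma(d-y)=\pi^\theta\cdot(d-y)$, and $y$ attains the bound in (a). $\square$

## 5 Testing Emptiness of the Core

We reduce from the following NP-complete problem [8].

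**Partition**

*Instance:* Positive integers $a_1,\dots,a_n$ with an even sum $2A$.

*Question:* Does some subset of them sum to $A$?

In the setting of Subsection 4.3, we use the ordering cost

$$
t|y|+\min\{\tau\,g\cdot y,\ K\},\qquad\tau,K>0.\tag{8}
$$

For $m=3$, this is a concave function of the total order. For $m=2$, it is a linear cost at site 1 plus a concave cost at site 2.

**Theorem 4.** *Fix a network as in Lemma 4. For every instance of Partition there is a game on this network, with ordering cost (8), whose core is empty if and only if the answer is yes. The game has $n+2m+1$ retailers and at most $3m+1$ scenarios. If the network has rational data, the game can be constructed in polynomial time.*

*Proof.* Let $\mu=1/(2A+1)$, and write $[\omega]$ for the indicator of scenario $\omega$. There are three kinds of retailers.

- There are two identical *teams*, each with one retailer at every site. The member at site 1 has demand $D_1+\mu\big(A[\omega_1']+\sum_{k\ge2}[\omega_k']\big)$. The member at site $k\ge2$ has demand $D_k+\mu[\omega_k]$.
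- For each $\ell\le n$, there is an *item retailer* at site 1 with demand $\mu a_\ell[\omega_1]$.
- There is a retailer $0$ at site 1 with demand $\mu([\omega_1]+[\omega_1'])$.

If a coalition $S$ contains $n_k$ team members at site $k$, then

$$
\Delta_1(d^S)=\mu\Big(\sum_{\text{items }\ell\in S}a_\ell-An_1\Big),\qquad\Delta_k(d^S)=\mu(n_k-n_1)\quad(k\ge2).\tag{9}
$$

Call $S$ *even* if all these numbers vanish. For an even coalition with $n_1\ge1$, we have $d^S=n_1D+\delta$ with $0\le\delta\le\mathbf 1$, so Lemma 5(b) applies.

In particular, it applies to $N$. Let $y^N>0$ be the order it provides. Choose $\tau\in(0,2q\kappa]$ so small that

$$
K:=\Lambda^\tau(d^N)-\Lambda^0(d^N)=\tau\,g\cdot y^N\le q\kappa\mu .
$$

For rational data, all objects of Subsection 4.3 can be chosen rational, and they depend only on the network. The largest admissible $\tau$ then has polynomial size.

By (8),

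$$
C(S)\ge\min\{H^\tau(d^S),\ K+H^0(d^S)\}\ge H^0(d^S),\tag{10}
$$

and the first inequality is an equality when $S$ occupies all sites. Thus every even coalition with $n_1\ge1$ satisfies

$$
C(S)=\min\{\Lambda^\tau(d^S),\ K+\Lambda^0(d^S)\}.\tag{11}
$$

For $S=N$ the two terms are equal. The definition of $\pi^\theta$ also gives

$$
\Lambda^\tau(d^0)=\Lambda^0(d^0)-\mu\tau .\tag{12}
$$

Since $N\setminus\{0\}$ is even, (11) and (12) imply

$$
C(N\setminus\{0\})=C(N)-\Lambda^0(d^0).\tag{13}
$$

*Case 1: the answer is yes.* Split $N\setminus\{0\}$ into $S_1$ and $S_2$, each consisting of one team and items of total size $A$. Both $S_1\cup\{0\}$ and $S_2\cup\{0\}$ are even. By (11)–(13),

$$
\begin{aligned}
C(S_1\cup\{0\})+C(S_2\cup\{0\})+C(N\setminus\{0\})
&\le\Lambda^\tau(d^N)+\Lambda^\tau(d^0)+C(N)-\Lambda^0(d^0)\\
&=2C(N)-\mu\tau .
\end{aligned}
$$

These coalitions contain every retailer twice, so the core is empty.

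*Case 2: the answer is no.* Charge each retailer $r$ the amount $\Lambda^0(d^r)$, and charge one team member an additional $K$. The resulting vector $l$ satisfies $l(N)=C(N)$.

If $S$ is not even, some imbalance in (9) has absolute value at least $\mu$. By (10) and Lemma 5(a),

$$
C(S)\ge\Lambda^0(d^S)+q\kappa\mu\ge\Lambda^0(d^S)+K\ge l(S).
$$

An even coalition with $n_1=1$ would solve the Partition instance. The only non-empty even coalitions are therefore $\{0\}$, $N\setminus\{0\}$ and $N$. The core inequality for $\{0\}$ follows from (10) and Lemma 5(a). For $N\setminus\{0\}$ it holds with equality by (13). Hence $l$ is in the core. $\square$

We can now state the characterization.

**Theorem 5.** *For a transshipment network satisfying (5), the following are equivalent.*

*(i) The network is hierarchical.*

*(ii) Every subnetwork is monotone.*

*(iii) The game (2) has a non-empty core for every finite set of retailers placed at the sites, all non-negative integrable demands, and every discount schedule.*

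*If these conditions fail, there is an empty-core game with nine retailers, at most ten scenarios, and a concave ordering cost with two linear pieces. If the network also has rational data, deciding emptiness of the core on that fixed network is NP-hard, even with at most ten scenarios and such ordering costs.*

*Proof.* Theorem 3 shows that (i) implies (ii), and Theorem 1 shows that (ii) implies (iii). If (i) fails, place retailers only at a triple of sites with no remote member, and apply Theorem 4 with $m=3$. The instance $a_1=a_2=1$ gives the game with nine retailers. $\square$

The same construction settles the model of [3, Section 4] on transshipment networks. There the term $c(|y|)$ in (2) is replaced by $\sum_ic_i(y_i)$.

**Theorem 6.** *Consider a transshipment network satisfying (5), with a separate discount schedule at each site. The core is non-empty for all retailers, demands and schedules if and only if $w_{ij}=0$ for all $i\ne j$. Otherwise, for rational data, deciding emptiness of the core on that network is NP-hard, even for concave schedules.*

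*Proof.* If all these margins vanish, then $R=0$ in Lemma 1. The game is then a sum of one-site games, each of which has a non-empty core by Theorem 2. If some margin is positive, apply Theorem 4 with $m=2$ to that pair of sites. $\square$

## 6 Concluding Remarks

We have identified the transshipment networks, among those satisfying (5), on which a quantity discount is always compatible with a stable division of cost. With a discount on the total order, they are the hierarchical networks. With separate discounts, one profitable link is enough to lose the guarantee.

Two questions remain open. Our empty-core games use correlated demands and several retailers at a site, and we do not know whether more networks are safe when demands are independent or each site has one retailer. Also, Theorem 1 applies to warehouses that are not attached to sites, but we have no structural description of the monotone networks of this kind with three or more warehouses.

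## References

[1] Chen, X. (2009). Inventory centralization games with price-dependent demand and quantity discount. *Operations Research*, 57(6):1394–1406.

[2] Chen, X., Gao, X., Hu, Z. and Wang, Q. (2019). Population monotonicity in newsvendor games. *Management Science*, 65(5):2142–2160.

[3] Chen, X. and Zhang, J. (2009). A stochastic programming duality approach to inventory centralization games. *Operations Research*, 57(4):840–851. Numbering refers to the manuscript of September 2007.

[4] Goemans, M.X. and Skutella, M. (2004). Cooperative facility location games. *Journal of Algorithms*, 50(2):194–214.

[5] Govindarajan, A., Sinha, A. and Uichanco, J. (2021). Distribution-free inventory risk pooling in a multilocation newsvendor. *Management Science*, 67(4):2272–2291.

[6] Hartman, B., Dror, M. and Shaked, M. (2000). Cores of inventory centralization games. *Games and Economic Behavior*, 31:26–49.

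[7] Hezarkhani, B., Kubiak, W. and Hartman, B. (2013). On transshipment games with identical newsvendors. arXiv:1303.5934.

[8] Karp, R.M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum Press, 85–103.

[9] McDonald, J.J., Neumann, M., Schneider, H. and Tsatsomeros, M.J. (1995). Inverse M-matrix inequalities and generalized ultrametric matrices. *Linear Algebra and its Applications*, 220:321–341.

[10] Müller, A., Scarsini, M. and Shaked, M. (2002). The newsvendor game has a nonempty core. *Games and Economic Behavior*, 38:118–126.

[11] Murota, K. (2003). *Discrete Convex Analysis*. SIAM, Philadelphia.

[12] Nabben, R. and Varga, R.S. (1995). Generalized ultrametric matrices: a class of inverse M-matrices. *Linear Algebra and its Applications*, 220:365–390.

[13] Özen, U., Fransoo, J., Norde, H. and Slikker, M. (2008). Cooperation between multiple newsvendors with warehouses. *Manufacturing & Service Operations Management*, 10(2):311–324.

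[14] Slikker, M., Fransoo, J. and Wouters, M. (2005). Cooperation between multiple news-vendors with transshipments. *European Journal of Operational Research*, 167(2):370–380.

## Appendix: Proofs

### Proof of Lemma 1

The dual of (1) maximizes $\pi\cdot d-\gamma\cdot y$ subject to $-h\le\pi\le p$ and $\pi_j-\gamma_i\le s_{ij}$. Every pair with $\gamma=\pi\in P$ is feasible.

Conversely, given a feasible pair, put $\tilde\pi_i=\max_j(\pi_j-s_{ij})$. Then $\pi\le\tilde\pi\le\gamma$. By (5), $\tilde\pi\le p$, and the triangle inequality gives $\tilde\pi_k-\tilde\pi_i\le s_{ik}$. Thus $\tilde\pi\in P$. Since $d,y\ge0$, replacing both $\pi$ and $\gamma$ by $\tilde\pi$ does not lower the objective. Hence $f(y,d)=\sigma(d-y)$.

It follows that $\sigma(z)=f(z^-,z^+)$. In this problem an unsold unit is best left where it is, because $s_{ij}+h_j\ge h_i$. Making no transshipments costs $p\cdot z^++h\cdot z^-$. Each unit moved from a surplus at $i$ to a shortage at $j$ saves $p_j+h_i-s_{ij}$. Maximizing the savings gives $R(z)$. $\square$

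### Proof of Lemma 3

We use induction on $|V|$. The case of one site is trivial. Otherwise, choose distinct sites $j,k$ that lexicographically maximize

$$
\big(\max\{w_{jk},w_{kj}\},\ \min\{w_{jk},w_{kj}\}\big).
$$

We claim that every other site $i$ is remote from $j$ and $k$. The triple has some remote member, so by symmetry it suffices to treat the case where this member is $j$. Let $u=\max\{w_{jk},w_{kj}\}$. Then $w_{ik},w_{ki}\ge u$. The choice of $j,k$ forces first $w_{ik}=w_{ki}=u$ and then $w_{jk}=w_{kj}=u$. Since $j$ is remote, all six margins equal $u$, and $i$ is remote as well.

Take the tree for $V\setminus\{k\}$ and replace its leaf $j$ by a node with children $j$ and $k$. The claim gives (a) and (b).

For (c), let $R'$ be the function $R$ of the smaller network. Let $z'$ agree with $z$ on $V\setminus\{j,k\}$, and put $z_j'=z_j+z_k$. By induction, it suffices to prove

$$
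R(z)=w_{jk}\min\{z_j^-,z_k^+\}+w_{kj}\min\{z_k^-,z_j^+\}+R'(z').\tag{14}
$$

If $z_jz_k\ge0$, nothing is shipped between $j$ and $k$. They have identical margins with all other sites, so they can be merged, and (14) holds.

Suppose instead that $z_j<0<z_k$; the opposite case is symmetric. Take an optimal solution for $R(z)$ with $x_{jk}$ as large as possible, and assume $x_{jk}<\min\{z_j^-,z_k^+\}$. Then some surplus at $j$ is unused or goes to a site $a\notin\{j,k\}$. Likewise, some shortage at $k$ is unfilled or is filled from a site $b\notin\{j,k\}$.

Match a small amount of this surplus with this shortage. If both $a$ and $b$ occur, they are distinct, and we also ship the released amount from $b$ to $a$.

By the claim, $w_{jk}\ge w_{ja}$ and $w_{jk}\ge w_{bk}=w_{bj}$ whenever these sites occur. So the objective does not fall if at most one of them occurs. If both occur, the change per unit is

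$$
w_{jk}+w_{ba}-w_{ja}-w_{bj}.
$$

According to whether $j$, $a$ or $b$ is remote in the triple $\{j,a,b\}$, we have $w_{ba}\ge w_{ja}$, $w_{ba}=w_{ja}$ or $w_{ba}=w_{bj}$. In each case the change is non-negative. This contradicts the maximality of $x_{jk}$.

Therefore some optimal solution has $x_{jk}=\min\{z_j^-,z_k^+\}$. Removing this shipment leaves the case $z_jz_k\ge0$, which proves (14). $\square$
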